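# Outcome-Based RL Provably Discovers Hidden Recursive Computations, Given the Right Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of outcome-based Reinforcement Learning (RL) usually begin with a model that already knows what its intermediate steps mean, and ask how it learns to arrange them. We prove that policy gradient can also discover the steps. The task is to evaluate formulas in an arbitrary unknown finite algebra, or equivalently, to run an unknown tree automaton. A single-layer Transformer with fixed attention writes one token per subformula, from a vocabulary with no prior meaning, and is told only whether its final one-bit answer is right. We show that REINFORCE with a log-barrier, started from random weights and trained on one fixed distribution, learns the hidden computation exactly. After training on small formulas, greedy decoding is correct on every circuit of every size, and each Chain-of-Thought token encodes the true value of its gate. With suitably chosen examples, training takes time polynomial in the size of the algebra and of its smallest witness formulas. With task-independent examples, its cost is polynomial in the number of samples that any learner needs. The key is a landscape theorem: once the error falls below an inverse-polynomial threshold, the reward has no spurious stationary points. Memorizing the simple examples crosses this threshold, and further training then turns the memorizer into an algorithm.

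## 1 Introduction

Language models trained only on the correctness of their final answers develop Chain-of-Thought (CoT) reasoning [7]. Ran-Milo et al. [15] gave a rigorous account of this for chain traversal: policy gradient amplifies an initial preference for stepping forward, provided that the data contain simple examples. Related work treats the composition of group operations [9] and of a given library of skills [4]. In all three settings the intermediate tokens have a meaning before RL begins, and the base model supplies the elementary steps. A more basic question remains. Can final-answer rewards make a model find *which intermediate quantities to compute* and *how to compute them*, when neither is ever shown?

We answer this question for every finite-state recursive computation. The input is a formula, the value of each subformula is a hidden function of the values of its operands, and the answer is one bit of the final value. Examples include modular arithmetic, Boolean evaluation, and any dynamic program with boundedly many states on a parse tree. The model is told which gates feed which. It is not told the operations or the set of values, and its tokens start as a random hash of the subformulas.

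Our main result (Theorem 2) is that sampled policy gradient learns every such computation exactly, in polynomial time, on data satisfying explicit coverage and regularity conditions. The model assigns meanings to its tokens and reuses them consistently. It therefore solves circuits with shared subexpressions and unbounded size, although it has seen only small trees. Every target admits data satisfying the conditions (Corollary 1). For a natural task-independent distribution, a lower bound for all learners shows that the cost is optimal up to a polynomial, target by target (Theorem 3).

The mechanism goes beyond amplifying an existing skill. Policy gradient first memorizes the simple examples, giving each subformula a private token. It cannot stop there, because every policy with small nonzero error has a direction of first-order improvement (Theorem 1). On harder examples, it pays to reuse a token that already behaves correctly for the same hidden value. At approximate stationarity these tokens form a closed system that simulates the hidden algebra.

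### 1.1 Paper Organization

Sections 2 and 3 define the model and the task. Section 4 compares the policies that the reward admits. Section 5 states the results and sketches their proofs. Sections 6 and 7 discuss limitations and conclude. Appendix A reviews related work, and Appendices B–E contain complete proofs.

## 2 Preliminaries

### 2.1 Notation

We write $[K]=\{1,\dots,K\}$. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm.

A *signature* $\Sigma$ is a set of $s\ge2$ symbols, each of arity $0$, $1$ or $2$, containing a constant $\star$. A *formula* is a finite tree $t=a(t_1,\dots,t_j)$, where $a\in\Sigma$ has arity $j$ and the $t_i$ are formulas. Its number of nodes is $|t|$. A *context* $C$ is a formula with one leaf replaced by a hole $\square$, which counts as a node. Filling the hole with $t$ gives $C[t]$. The nodes of a formula correspond one-to-one to the ways of writing it as $C[t]$. A *circuit* is defined like a formula, except that a gate may feed several gates.

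### 2.2 Transformer Architecture

The model writes one token from $[K]$ for each gate of its input. It has a single layer, whose attention is fixed. At a gate with symbol $a$, attention retrieves $a$ and the tokens $z_1,\dots,z_j$ written for the operands. We call $r=(a,z_1,\dots,z_j)$ a *gate row*. At the end, attention retrieves the token $z$ of the output gate, giving the *answer row* $r=(\mathrm{ans},z)$.

The feed-forward layer has one ReLU unit per row, equal to one on that row and zero on the others. Its output weights $\theta$ are trained. The policy is therefore

$$\pi_\theta(k\mid r)=\frac{\exp\theta_{r,k}}{\sum_{k'}\exp\theta_{r,k'}},$$

where $k\in[K]$ for gate rows and $k\in\{0,1\}$ for answer rows. We write $n_r\in\{K,2\}$ for the number of options in row $r$.

### 2.3 Autoregressive Generation

A *rollout* $\omega$ visits the gates in topological order, samples a token for each, and then samples an answer. *Greedy decoding* instead takes a most likely option at every step, with arbitrary tie-breaking.

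### 2.4 Reinforcement Learning

The reward $R(\omega)$ is one if the answer is correct and zero otherwise. Given a distribution $\mathcal D$ over formulas, the *error* is $\mathcal E(\theta)=1-\mathbb E[R(\omega)]$. To maintain exploration we add the standard log-barrier [2] and minimize

$$F(\theta)=\mathcal E(\theta)+\beta\,\mathcal B(\theta),\qquad \mathcal B(\theta)=-\sum_{r,k}\log\pi_\theta(k\mid r).$$

Each iteration draws $b$ formulas, samples one rollout for each, and applies the REINFORCE update [20]:

$$\widehat\nabla=-\frac1b\sum_{u=1}^b R(\omega_u)\nabla\log\Pr\nolimits_\theta(\omega_u)+\beta\nabla\mathcal B(\theta),\qquad \theta\leftarrow\theta-\eta\widehat\nabla .$$

The first time that $\|\widehat\nabla\|\le 3\beta^2/4$, training stops and returns the current $\theta$ without updating it. All parameters are trained together, with one step size and one data distribution.

## 3 The Task: Evaluating an Unknown Algebra

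An *algebra* consists of a set $Q$ of $N$ hidden values, a map $a:Q^j\to Q$ for each symbol $a$ of arity $j$, and an output map $o:Q\to\{0,1\}$. Each formula or circuit $t$ then has a value $\mathrm{val}(t)$. The task is to output $f(t)=o(\mathrm{val}(t))$.

A context $C$ *separates* $q$ and $q'$ if placing these values at the hole produces different outputs. We assume that the algebra is *minimal*: every value is attained by a formula, and every two values are separated by a context. This loses no generality, since one can delete unattained values and merge inseparable ones [5].

The *witness size* $\ell$ is the least integer for which these formulas and contexts can all be chosen with at most $\ell$ nodes. For arithmetic modulo a prime $p$, with a constant for each residue and the question "is the result zero?", we have $\ell\le3$. Automata on strings are the case without binary symbols, and there $\ell\le N$. In general $\ell$ can be exponential in $N$.

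### 3.1 Data Distribution

Our theorems cover a general class of distributions (Section 5.1). The following family is the main example.

Let $S_0=\{a(\star,\dots,\star):a\in\Sigma\}$. A *dictionary* is a finite set $S\supseteq S_0$ of formulas that is closed under taking subformulas. Let $m$ be the larger of $3$ and the total number of nodes in $S$.

To sample from $\mathcal D_S$, draw a uniform element of $S$ and walk down it from the root. At each non-root node reached, with probability $m^{-4}$, discard the subformula there and substitute an independent sample from $\mathcal D_S$. A formula is *$d$-simple* if this process can produce it with at most $d$ draws. The distribution $\mathcal D_{S_0}$ does not depend on the target.

### 3.2 Faithful Reasoning

**Definition 1** (Faithfulness). A model is *faithful* if there is a partial map $\lambda:[K]\to Q$ with the following property. On every circuit, greedy decoding writes at each gate a token $z$ for which $\lambda(z)$ is the value of that gate, and then outputs the correct answer.

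## 4 Solutions to the Task

### 4.1 Reasoning is Necessary to Solve the Task

The Boolean algebra with $\wedge,\vee,\neg$ already gives the circuit value problem, which is P-complete [11]. Fixed-depth Transformers with logarithmic precision that answer in one step compute only functions in $\mathrm{TC}^0$ [12]. Under the usual conjecture $\mathrm{TC}^0\ne\mathrm{NC}^1$, they cannot solve the task.

### 4.2 Memorizing and Reasoning Both Earn High Reward

If $K\ge N$, a faithful policy exists: use one token per value. Two other kinds of policies are relevant.

A *memorizer* fixes a finite set $X$ closed under subformulas, gives each member its own token, and sends every other formula to a spare token. Its error is at most $1-\mathcal D(X)$, which can be very small. Yet it gives the same answer on all formulas outside $X$.

A *degenerate* policy always writes the same token and gives the majority answer whatever token it sees. No change to its probabilities helps to first order. The reward thus has spurious stationary points, however large the vocabulary is.

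## 5 Dynamical Analysis

### 5.1 Data Distribution

**Definition 2** (Adequate data). Let $\Gamma\ge4$, and write $x\asymp y$ if $y/\Gamma\le x\le\Gamma y$. A distribution $\mathcal D$ over formulas is *$\Gamma$-adequate* if there is a distribution $\nu$ over contexts for which the following hold.

1. *Mixing.* For all contexts, symbols and formulas, $\mathcal D(C[t])\asymp\nu(C)\,\mathcal D(t)$ and $\mathcal D(a(t_1,\dots,t_j))\asymp\prod_i\mathcal D(t_i)$.
2. *Coverage.* Each value is attained with probability at least $1/\Gamma$ under $\mathcal D$. Each two distinct values are separated with probability at least $1/\Gamma$ under $\nu$.
3. *Size.* $\mathbb E_{t\sim\mathcal D}|t|^4\le\Gamma^4$.

Set $\varepsilon_0=\Gamma^{-40}$. We call $\mathcal D$ *$(\Gamma,M)$-adequate* if in addition:

4. *Simple examples.* Some set $X$ of at most $M$ formulas, closed under subformulas, has $\mathcal D(X)\ge1-\varepsilon_0/4$.

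Mixing says that a subformula changes the likelihood of its surroundings by a bounded factor. Coverage says that the data exhibit the distinctions that must be learned. Mixing also implies $\nu(\square)\ge1/\Gamma$, and that each symbol is the root with probability at least $1/\Gamma$. In particular $s\le\Gamma$.

**Proposition 1.** *Let $S$ be a dictionary. Suppose that every value is attained by a $d$-simple formula, and that every two values are separated by a context $C$ with $C[\star]$ $d$-simple. Then $\mathcal D_S$ is $(\Gamma,M)$-adequate with $\Gamma=m^{9d}$ and $M=m^{O(d)}$.*

The proof is in Appendix D.

### 5.2 Technical Assumptions

Fix a failure probability $\delta\in(0,1)$ and a number $W\ge1$.

**Assumption 1** (Sharp random initialization). Answer logits start at zero. Gate rows are initialized independently, each from a distribution invariant under permutations of its $K$ entries. With probability at least $1-\delta/4$, all logits lie in $[-W,W]$, and in every gate row the largest logit exceeds the others by at least $B=100\log K$.

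One example is the *sparse initialization*, which places $B$ on a uniformly random entry of each row and zero elsewhere. Here $W=B$. Another is independent Gaussian logits with standard deviation $\sigma\ge8K^5B/\delta$ and $W=\sigma\sqrt{2\log(16K^4/\delta)}$, as a union bound over entries and pairs of entries shows. Neither carries any information about the target.

**Assumption 2** (Hyperparameters). The vocabulary size, step size, barrier weight and batch size satisfy

$$K\ge\max\Big\{\Gamma,\frac{2M^2}{\delta}\Big\},\qquad \eta\le\frac1{10\Gamma^2},\qquad \beta\le\frac{K^{-140}}{W},\qquad b\ge\frac{256\,\Gamma^2T}{\delta\beta^4},$$

where $T=\lceil22/(\eta\beta^4)\rceil$.

We have chosen the exponents to make the proofs easy to check, and have not tried to reduce them.

### 5.3 Below a Threshold There Are No Spurious Stationary Points

The probability $\mathrm{err}(t)$ of a wrong answer on $t$ is a polynomial in the entries of the policy. Define

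$$c_r(k)=\mathbb E_{t\sim\mathcal D}\,\frac{\partial\,\mathrm{err}(t)}{\partial\pi(k\mid r)},\qquad G(\pi)=\sum_r\sum_k\pi(k\mid r)\Big(c_r(k)-\min_{k'}c_r(k')\Big).$$

Thus $G$ is the largest first-order improvement available, and it vanishes exactly at the stationary points of $\mathcal E$ on the set of policies.

**Theorem 1.** *Let $\mathcal D$ be $\Gamma$-adequate. For every vocabulary size $K$, every policy with $\mathcal E\le\varepsilon_0$ satisfies $\mathcal E\le4G$.*

*Proof sketch (full proof in Appendix B).* Call a token *competent* for a value if it almost always leads to the answer which that value requires. Small error forces every value to have a competent token. A competent token is *clean* if it is rarely written for other values. A row with clean operands can profitably replace an incompetent output by a competent one.

Now charge each wrong answer to the first gate whose token is not clean for the correct value, or to the answer row if there is no such gate. Charges to incompetent tokens and to answer rows total at most $2G$. The remaining charges go to competent tokens that are not clean. Such tokens are rarely used and also rarely wrong, so they contribute only $\mathrm{poly}(\Gamma)\,\mathcal E^{3/2}$. ∎

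### 5.4 With the Right Data the Hidden Computation is Learned

**Theorem 2.** *Let $\mathcal D$ be $(\Gamma,M)$-adequate for a minimal algebra. Under Assumptions 1 and 2, with probability at least $1-\delta$, training stops within $T$ iterations and returns a faithful model with $\mathcal E\le K^8\beta$. In particular, greedy decoding is correct on every circuit.*

*With the sparse initialization and the extreme hyperparameters allowed by Assumption 2, the number of parameters and the number of rollouts are $\mathrm{poly}(\Gamma,M,1/\delta)$.*

*The first conclusion also holds, without condition 4 or the requirement $K\ge2M^2/\delta$, from any base model with logits in $[-W,W]$ and error at most $\varepsilon_0/2$.*

*Proof sketch (full proof in Appendix C).* At initialization, distinct simple formulas receive distinct tokens. The gate rows are saturated and barely move while the answer rows learn, so the model becomes a memorizer with error at most $\varepsilon_0/2$. The objective decreases monotonically, which keeps the error below $\varepsilon_0$. Theorem 1 then makes the error $O(K^4\beta)$ when training stops.

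Small error alone does not give correctness on all circuits. However, the barrier forces every competent token to be written often enough that it is clean. It follows that the greedy output of a row with competent operands is competent for the right value. Induction over the gates completes the proof. ∎

**Corollary 1.** *For every minimal algebra with $N$ values and witness size $\ell$, policy gradient from the sparse initialization returns a faithful model with probability at least $1-\delta$, at the following costs in parameters and rollouts.*

*(a) Task-independent data. On $\mathcal D_{S_0}$ the cost is $s^{O(\ell)}\,\mathrm{poly}(1/\delta)$. Moreover, with probability at least $1-\delta$, every training formula has $O(\ell+\log(1/\delta))$ nodes.*

*(b) Selected data. There is a dictionary $S$ for which the cost on $\mathcal D_S$ is $\mathrm{poly}(N,s,\ell,1/\delta)$.*

The dictionary in (b) consists of $S_0$ and the smallest witnesses, with their subformulas. Any larger dictionary also works, at a cost polynomial in its size. Whoever selects the data need not observe the model, and supplies no intermediate values.

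### 5.5 Without the Right Data Learning is Intractable

Ran-Milo et al. [15] observe that training only on very simple examples fails, and ask which minimal distribution suffices. For our tasks the witness size is the relevant scale.

**Theorem 3.** *Let $f$ be computed by a minimal algebra with $N$ values and witness size $\ell$. There is $f'\ne f$, computed by an algebra with $N$ values, that agrees with $f$ on all formulas with fewer than $\ell$ nodes.*

*Consequently, for every $\mathcal D$, any algorithm that exactly learns each of $f$ and $f'$ with probability at least $2/3$ needs at least $1/(3\Pr_{\mathcal D}[|t|\ge\ell])$ labeled examples. On $\mathcal D_{S_0}$ it needs at least $s^{2\ell/3-2}/3$.*

*Proof sketch (full proof in Appendix E).* If some value is hard to attain, flip its output. If two values are hard to separate, redirect one table entry from one to the other. ∎

Thus the cost in Corollary 1(a) is polynomial in the unavoidable cost, for each target. Part (b) shows that selecting the data can replace exponential dependence on $\ell$ by polynomial dependence.

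Long examples alone do not suffice either. Assuming local pseudorandom generators with polynomial stretch, no polynomial-time algorithm even weakly learns polynomial-size string automata from uniformly random strings of length $n$ [6]. By Corollary 1(b), policy gradient learns these same automata exactly, in polynomial time, after a change of training distribution.

## 6 Limitations

First, attention is fixed and the trained layer has a separate unit for each row. We prove that the content of the CoT is learned, while its order and wiring are given. The result is therefore complementary to [9, 15], which train attention, and does not imply their theorems. Second, the analysis uses a log-barrier, a sharp initialization and large batches. Third, the polynomials have very high degree, so they establish tractability without predicting practical costs. Fourth, correctness on all circuits concerns greedy decoding; for sampled rollouts we bound the error only on the training distribution. Fifth, the training inputs are formulas. Training on circuits might remove the dependence on $\ell$, but our proof does not cover it. Finally, we report no experiments.

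## 7 Conclusion

In the model studied here, a one-bit outcome reward suffices for policy gradient to discover any finite-state recursive computation, including the meaning of its intermediate steps. Simple examples bring the policy below an error threshold, and they can do so by memorization alone. The rarer and slightly harder examples then make memorization unstable. Learning the attention pattern together with the hidden values is the natural next problem.

## Appendix A. Related Work

### A.1 Outcome-Based RL for Reasoning

Ran-Milo et al. [15] analyze gradient flow on one traversal task, from a symmetric initialization with a forward preference. Huang et al. [9] train attention over a frozen network that already implements the group operation. Barzilai et al. [4] select among given skills, under an assumption that the correct skill has an advantage at each step. Rajaraman et al. [14] learn semiautomata using a verifier for the full terminal state, a reference model that covers short instances, and a learning oracle. In these works the intermediate states belong to a vocabulary that is given in advance. To our knowledge, there was no earlier convergence guarantee for policy gradient on tree-structured computations with unknown hidden values.

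### A.2 Learning Automata

Dedicated algorithms learn string automata from complete or characteristic samples [17, 8] and from queries [3], and the query approach extends to trees [16]. Our witnesses are the access strings and distinguishing suffixes of that literature, adapted to formulas. Softmax relaxations of automata have been trained empirically [18]. Van Rossem and Saxe [19] observe that recurrent networks first fit a tree of memorized inputs and later merge states, and they explain this through an approximate local model. The two phases of our proof follow that picture.

### A.3 Policy Gradient with Memory

On strings, our policy is a finite-state controller, for which the classical guarantee is local optimality [13]. Aberdeen and Baxter [1] proposed sparse random transitions to avoid vanishing gradients at initialization. For fully observed problems, global convergence follows from the performance difference lemma [10, 2]. That argument does not apply directly here, since one token may stand for several hidden values. Theorem 1 replaces it. The use of a log-barrier to convert small logit gradients into small advantages is due to Agarwal et al. [2].

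## Appendix B. Proof of Theorem 1

### B.1 Costs of Rows

Fix a policy. Let $P(z\mid t)$ be the probability of writing $z$ at the root of $t$, and let

$$p(z,q)=\sum_{t:\,\mathrm{val}(t)=q}\mathcal D(t)P(z\mid t).$$

This is a probability distribution on $[K]\times Q$.

Place token $z$ at the hole of a context $C$, and sample the other tokens and the answer as usual. Let $e(z,q,C)$ be the probability that the answer differs from the output of $C$ with value $q$ at the hole. Put $e(z,q)=\mathbb E_{C\sim\nu}\,e(z,q,C)$.

Answers are binary. Hence $e(z,q',C)$ equals $1-e(z,q,C)$ if $C$ separates $q$ and $q'$, and equals $e(z,q,C)$ otherwise. This and coverage give

$$e(z,q)+e(z,q')\ge1/\Gamma\qquad(q\ne q'),\tag{1}$$

$$|e(k,q',C)-e(k',q',C)|\le e(k,q,C)+e(k',q,C).\tag{2}$$

A subformula affects the rest of a rollout only through its root token. The product rule therefore gives, for $r=(a,z_1,\dots,z_j)$,

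$$c_r(k)=\sum_C\sum_{t_1,\dots,t_j}\mathcal D\big(C[a(t_1,\dots,t_j)]\big)\prod_iP(z_i\mid t_i)\;e\big(k,\mathrm{val}(a(t_1,\dots,t_j)),C\big).\tag{3}$$

For answer rows,

$$c_{(\mathrm{ans},z)}(y)=\sum_qp(z,q)\,\mathbb 1\{y\ne o(q)\}.\tag{4}$$

In particular, $0\le c_r(k)\le\mathbb E|t|\le\Gamma$ for gate rows, and the costs of answer rows lie in $[0,1]$.

### B.2 Competent and Clean Tokens

Fix a positive number $\bar{\mathcal E}$ with $\mathcal E\le\bar{\mathcal E}\le\varepsilon_0$. Set

$$H=\Gamma^2\bar{\mathcal E}^{3/4},\qquad\tau=16\Gamma^5H<\frac1{2\Gamma}.$$

A token $z$ is *competent for $q$* if $e(z,q)\le\tau$. By (1) this holds for at most one value, which we denote $\lambda(z)$. For competent $z$ define

$$g(z)=p(z,\lambda(z)),\qquad h(z)=\sum_{q\ne\lambda(z)}p(z,q).$$

A competent token is *clean* if $h(z)\le g(z)/(12\Gamma^4)$.

**Lemma 1.** *We have $\sum_{z\text{ competent}}h(z)\le2\Gamma H$. Moreover, each value $q$ has a competent token $z_q$ with $e(z_q,q)\le2\Gamma H$ and $g(z_q)\ge1/(2\Gamma K)$.*

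*Proof.* By mixing and Hölder's inequality,

$$\sum_{z,q}p(z,q)e(z,q)=\sum_{C,t}\nu(C)\mathcal D(t)\,\mathrm{err}(C[t])\le\Gamma\,\mathbb E\big[|t|\,\mathrm{err}(t)\big]\le\Gamma^2\mathcal E^{3/4}\le H.$$

If $z$ is competent and $q\ne\lambda(z)$, then $e(z,q)\ge1/(2\Gamma)$ by (1). This proves the first claim.

For the second, coverage gives $\sum_zp(z,q)\ge1/\Gamma$. Tokens with $e(z,q)>2\Gamma H$ contribute at most $1/(2\Gamma)$ to this sum. Take $z_q$ to be the largest contributor among the other tokens. ∎

Consider a gate row $r=(a,z_1,\dots,z_j)$ whose operands are all clean; this includes the rows of constants. Put

$$q_r=a(\lambda(z_1),\dots,\lambda(z_j)),\qquad g_r=\prod_ig(z_i)\le1.$$

Let $c^{\circ}_r(k)$ be the part of the sum (3) in which $\mathrm{val}(t_i)=\lambda(z_i)$ for all $i$. Applying both mixing conditions gives

$$\Gamma^{-2}g_r\,e(k,q_r)\le c_r^\circ(k)\le\Gamma^2g_r\,e(k,q_r).\tag{5}$$

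**Lemma 2.** *For such a row and any token $k$:*

*(a) If $k$ is not competent for $q_r$, then $c_r(k)-c_r(z_{q_r})\ge c_r^\circ(k)/2$.*

*(b) If $k$ is competent for $q_r$, then $c_r(k)-c_r(k')\le2\Gamma^2\tau$ for every $k'$.*

*Proof.* Since $j\le2$ and the operands are clean,

$$\prod_i\big(g(z_i)+h(z_i)\big)-g_r\le\frac{g_r}{4\Gamma^4}.$$

By mixing and (2), the terms of (3) outside $c_r^\circ$ therefore contribute to $c_r(k)-c_r(k')$ at most

$$\frac{g_r}{4\Gamma^2}\big(e(k,q_r)+e(k',q_r)\big)\le\frac{c_r^\circ(k)+c_r^\circ(k')}4$$

in absolute value, where the inequality uses (5). Hence, for all $k$ and $k'$,

$$c_r(k)-c_r(k')\ge\tfrac34c_r^\circ(k)-\tfrac54c_r^\circ(k').\tag{6}$$

In case (a), inequality (5) gives $c_r^\circ(k)\ge16\Gamma^3g_rH$ and $c_r^\circ(z_{q_r})\le2\Gamma^3g_rH$. The claim follows from (6). In case (b), exchange $k$ and $k'$ in (6) to obtain $c_r(k)-c_r(k')\le\frac54c_r^\circ(k)\le2\Gamma^2\tau$. ∎

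### B.3 Charging the Errors

The theorem is trivial if $\mathcal E=0$, so take $\bar{\mathcal E}=\mathcal E>0$. Sample a formula and a rollout. Call a node *sound* if its token is clean and competent for the value of that node. Order the nodes with operands first. A wrong answer falls into one of three cases.

*Case 1: all nodes are sound.* The probability of a wrong answer in this case is at most

$$\sum_{z\text{ clean}}g(z)\,\pi\big(1-o(\lambda(z))\mid\mathrm{ans},z\big).$$

By (4), in the answer row of a clean $z$, the cost of $1-o(\lambda(z))$ exceeds that of $o(\lambda(z))$ by at least $g(z)-h(z)\ge g(z)/2$. So the sum is at most twice the contribution of the answer rows to $G$.

*Case 2: the token at the first unsound node is not competent for its value.* The operands of this node are sound. Take a union bound over nodes, dropping the requirement that the other earlier nodes be sound. The probability of a wrong answer in this case is then at most

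$$\sum_{r\text{ with clean operands}}\ \ \sum_{k:\,e(k,q_r)>\tau}\pi(k\mid r)\,c_r^\circ(k).$$

By Lemma 2(a), this is at most twice the contribution of the gate rows to $G$. Here we use that every term in the definition of $G$ is nonnegative.

*Case 3: the token at the first unsound node is competent for its value but not clean.* Each such token has $g(z)<12\Gamma^4h(z)$. A union bound over nodes, mixing and Lemma 1 bound the probability of a wrong answer in this case by

$$\Gamma\sum_{z\text{ competent, not clean}}g(z)\,e(z,\lambda(z))\le\Gamma\tau\cdot12\Gamma^4\cdot2\Gamma H=384\,\Gamma^{15}\mathcal E^{3/2}.$$

Since $\mathcal E^{1/2}\le\Gamma^{-20}$ and $\Gamma^5\ge1024$, this is at most $\mathcal E/2$.

Adding the three cases gives $\mathcal E\le2G+\mathcal E/2$, so $\mathcal E\le4G$. ∎

## Appendix C. Proof of Theorem 2

Throughout we use $K\ge\Gamma\ge\max\{4,s\}$. There are at most $K^3$ gate rows and at most $2K^4$ parameters. Write $\bar c_r=\sum_k\pi(k\mid r)c_r(k)$. The chain rule gives

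$$\frac{\partial F}{\partial\theta_{r,k}}=\pi(k\mid r)\big(c_r(k)-\bar c_r\big)+\beta\big(n_r\pi(k\mid r)-1\big).\tag{7}$$

If all logits have absolute value at most $WK^{93}$, then every $-\log\pi(k\mid r)$ is at most $WK^{94}$. In that case

$$\beta\mathcal B\le2K^{98}W\beta\le K^{-41}\le\varepsilon_0/4.\tag{8}$$

In particular $F(\theta_0)\le2$ whenever the initial logits lie in $[-W,W]$.

### C.1 Descent

A rollout on $t$ makes $|t|+1\le2|t|$ choices. The log-probability of each choice has gradient norm at most $\sqrt2$ and Hessian norm at most $1$. Hence the score $V=\nabla\log\Pr_\theta(\omega)$ satisfies $\mathbb E\|V\|^2\le8\Gamma^2$.

Also $\nabla^2\mathcal E=-\mathbb E[R(\omega)(VV^\top+\nabla^2\log\Pr_\theta(\omega))]$, and $\nabla^2\mathcal B$ has norm at most $K$. So $\nabla^2F$ has norm at most $8\Gamma^2+2\Gamma+\beta K\le10\Gamma^2$.

Put $\xi=\beta^2/4$. The estimate $\widehat\nabla$ is unbiased, with mean squared error at most $8\Gamma^2/b$. By Chebyshev's inequality and a union bound, with probability at least $1-\delta/2$,

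$$\|\widehat\nabla-\nabla F\|\le\xi$$

in each of the first $T$ iterations that are executed. We assume this event from now on.

If training does not stop at $\theta_i$, then $\|\nabla F(\theta_i)\|>2\xi$. Smoothness and $\eta\le1/(10\Gamma^2)$ give

$$F(\theta_{i+1})\le F(\theta_i)-\frac\eta2\big(\|\nabla F(\theta_i)\|^2-\xi^2\big)\le F(\theta_i)-\frac{3\eta}8\|\nabla F(\theta_i)\|^2.\tag{9}$$

Since $F\ge0$ and $F(\theta_0)\le2$, there are at most $64/(3\eta\beta^4)\le T-1$ updates. Training thus stops at some $i_*<T$, where $\|\nabla F(\theta_{i_*})\|\le4\xi=\beta^2$.

### C.2 Memorization

**Lemma 3.** *Outside an event of probability at most $\delta/2$ over the initialization, some $i_1\le i_*$ has $F(\theta_{i_1})\le\varepsilon_0$.*

*Proof.* Let $\phi(t)$ be the root token of $t$ under greedy decoding at initialization, with ties in each row broken uniformly at random once and for all.

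List the members of $X$ by increasing size, and reveal their tokens in turn. As long as the revealed tokens are distinct, the next formula uses a row not used before. Its token is then uniform and independent of the past. So $\phi$ is injective on $X$ except with probability at most $M^2/(2K)\le\delta/4$. Assume injectivity and the event in Assumption 1.

Let $i_1$ be the first index with $\|\nabla F(\theta_{i_1})\|\le K^{-45}$. Then $i_1\le i_*$, and (9) gives

$$\eta\,i_1\le\tfrac{16}3K^{90}\le K^{92}.\tag{10}$$

*Gate rows barely move.* Suppose that every gate logit is within $1$ of its initial value. In each gate row, the options other than the initial maximum then have total probability at most $Ke^{2-B}\le K^{-97}$.

Since costs lie in $[0,\Gamma]$, the first term of (7) is at most $K^{-96}$ in absolute value. Including the barrier and the sampling error, each gate coordinate of $\widehat\nabla$ is at most $K^{-95}$ in absolute value. By (10) and induction, gate logits move by at most $K^{-3}$ through iteration $i_1$, so the supposition holds throughout.

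During this period, the tokens of a random rollout differ from those prescribed by $\phi$ with probability at most $K^{-97}\,\mathbb E|t|\le K^{-96}$.

*Answer rows learn.* Let $A_z(y)=\Pr_{\mathcal D}[\phi(t)=z,\ f(t)=y]$. Let $y_z$ maximize $A_z$, and put

$$\Delta_z=A_z(y_z)-A_z(1-y_z)\ge0,\qquad x_z=\pi(y_z\mid\mathrm{ans},z).$$

Through iteration $i_1$, the cost $c_{(\mathrm{ans},z)}(y)$ is within $K^{-96}$ of $A_z(1-y)$. Hence

$$\Big|\frac{\partial\mathcal E}{\partial\theta_{(\mathrm{ans},z),y_z}}+x_z(1-x_z)\Delta_z\Big|\le K^{-96},\tag{11}$$

and the derivative in the other logit of this row is the negative of this derivative.

The margin of $y_z$ over $1-y_z$ starts at zero. By (11), it falls by at most $2\eta K^{-95}$ per iteration. By (10) it stays above $-1$, so $x_z\ge1/4$.

At iteration $i_1$, the gradient bound and (11) give $x_z(1-x_z)\Delta_z\le2K^{-45}$. Therefore $(1-x_z)\Delta_z\le8K^{-45}$.

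Each token is the image under $\phi$ of at most one member of $X$. Thus $\sum_zA_z(1-y_z)\le1-\mathcal D(X)\le\varepsilon_0/4$. Altogether,

$$\mathcal E(\theta_{i_1})\le K^{-96}+\sum_z\big[A_z(1-y_z)+(1-x_z)\Delta_z\big]\le K^{-96}+\frac{\varepsilon_0}4+8K^{-44}\le\frac{\varepsilon_0}2.$$

Finally, each answer coordinate of $\widehat\nabla$ is at most $2$ in absolute value. By (10), all logits of $\theta_{i_1}$ are at most $W+1+2K^{92}\le WK^{93}$ in absolute value. Now (8) gives $F(\theta_{i_1})\le\varepsilon_0$. ∎

### C.3 Approximate Stationary Points Are Faithful

**Lemma 4.** *If $\mathcal E(\theta)\le\varepsilon_0$ and $\|\nabla F(\theta)\|\le\beta^2$, then $\mathcal E(\theta)\le K^8\beta$ and the model is faithful.*

*Proof. Step 1: consequences of stationarity.* Put $d_r(k)=c_r(k)-\bar c_r+\beta n_r$. By (7),

$$|\pi(k\mid r)\,d_r(k)-\beta|\le\beta^2.$$

So $d_r(k)>0$, and

$$\pi(k\mid r)\ge\frac{\beta}{2d_r(k)}.\tag{12}$$

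If $k$ is a most likely option in row $r$, then $\pi(k\mid r)\ge\max\{1/K,\pi(k'\mid r)\}$ for every $k'$. It follows that

$$c_r(k)-c_r(k')=d_r(k)-d_r(k')\le\frac{\beta+\beta^2}{\pi(k\mid r)}-\frac{\beta-\beta^2}{\pi(k\mid r)}\le2K\beta^2.\tag{13}$$

Positivity of $d_r$ gives $\bar c_r-\min_kc_r(k)\le\beta n_r$. Summing over rows yields $G\le2K^4\beta$. By Theorem 1, $\mathcal E\le8K^4\beta\le K^8\beta$.

We now apply Appendix B.2 with $\bar{\mathcal E}=K^8\beta\le\varepsilon_0$. Write $\gamma=\beta^{1/4}\le K^{-35}$. Then

$$\gamma^3\le\tau\le K^{15}\gamma^3,\qquad\sum_{z\text{ competent}}h(z)\le K^{10}\gamma^3.$$

Hence a competent token is clean whenever $g(z)\ge K^{16}\gamma^3$. In particular each $z_q$ is clean, because $g(z_q)\ge K^{-3}$.

*Step 2: every competent token is clean.* Let $k$ be competent for $q$. Since $q$ is attained by a formula, we can write $q=a(q_1,\dots,q_j)$. The row $r=(a,z_{q_1},\dots,z_{q_j})$ has clean operands, with $q_r=q$ and $g_r\ge K^{-6}$. Lemma 2(b) gives

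$$d_r(k)\le2\Gamma^2\tau+\beta K\le K^{18}\gamma^3.$$

By (12), $\pi(k\mid r)\ge K^{-19}\gamma$. Now count only the formulas that produce $k$ through this row and whose operands have values $q_1,\dots,q_j$. Mixing gives

$$g(k)\ge\Gamma^{-1}g_r\,\pi(k\mid r)\ge K^{-26}\gamma.\tag{14}$$

This exceeds $K^{16}\gamma^3$, so $k$ is clean.

*Step 3: greedy decoding preserves competence.* Let $r$ be any gate row with competent operands. They are clean by Step 2, and $g_r\ge K^{-52}\gamma^2$ by (14). Let $k$ be a most likely option in this row. If $k$ were not competent for $q_r$, then Lemma 2(a) and (5) would give

$$c_r(k)-c_r(z_{q_r})\ge\tfrac12\Gamma^{-2}g_r\tau\ge K^{-55}\gamma^5>2K\gamma^8=2K\beta^2.$$

This contradicts (13). So $k$ is competent for $q_r$.

*Step 4: induction.* Take any circuit. By Step 3 and induction in topological order, starting with the constants, greedy decoding writes at every gate a token competent for that gate's value. The induction does not depend on how many gates use each token.

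If the output gate has token $z$ and value $q$, then $\nu(\square)\ge1/\Gamma$ gives $e(z,q,\square)\le\Gamma\tau<1/2$. The greedy answer is therefore $o(q)$. ∎

### C.4 Completing the Proof

With probability at least $1-\delta$, the conclusions of Appendix C.1 and Lemma 3 both hold. By (9),

$$\mathcal E(\theta_{i_*})\le F(\theta_{i_*})\le F(\theta_{i_1})\le\varepsilon_0.$$

Lemma 4 therefore applies to the returned model.

For a base model with logits in $[-W,W]$ and error at most $\varepsilon_0/2$, inequality (8) gives $F(\theta_0)\le\varepsilon_0$ directly, so Lemma 3 is not needed. Finally, the model has at most $2K^4$ parameters and training uses at most $bT$ rollouts. Both are polynomial in $\Gamma$, $M$ and $1/\delta$ for the stated choices. ∎

## Appendix D. Proofs of Proposition 1 and Corollary 1

Write $\mathcal D=\mathcal D_S$ and $\mu=m^{-4}$. Let $n$ be the number of draws used to generate a sample $t$.

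*Size.* Each draw offers at most $m$ substitution sites. If $n>d$, the first $d$ draws must trigger at least $d$ substitutions. Hence

$$\Pr[n>d]\le\binom{md}{d}\mu^d\le(em\mu)^d\le m^{-2d}.\tag{15}$$

In particular the process terminates almost surely, and $\mathbb En^4\le\sum_{i\ge1}i^4\,9^{1-i}\le16$. Since $|t|\le mn$, we obtain $\mathbb E|t|^4\le(2m)^4$ and $\mathbb E|t|\le2m$.

A particular run with at most $d$ draws has probability at least $\big(m^{-1}\mu(1-\mu)^m\big)^d$. Therefore

$$\mathcal D(t)\ge m^{-6d}\quad\text{for every $d$-simple }t.\tag{16}$$

*Mixing.* Consider a non-root node that the walk reaches while it carries the subformula $w\in S$. Let $\mathcal D_w$ be the law of the formula eventually generated there. Let $Y_w$ be this law conditioned on no substitution at the node itself. Then

$$\mathcal D_w=\mu\mathcal D+(1-\mu)Y_w,\qquad\mathcal D=\frac1{|S|}\sum_{w\in S}Y_w.$$

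These identities imply $\mu\mathcal D\le\mathcal D_w\le m\mathcal D$ pointwise.

For $w=a(w_1,\dots,w_j)$ we have $Y_w(a(t_1,\dots,t_j))=\prod_i\mathcal D_{w_i}(t_i)$. Every symbol is the root of some element of $S$. Averaging over $w$ gives

$$m^{-9}\prod_i\mathcal D(t_i)\le\mathcal D(a(t_1,\dots,t_j))\le m^2\prod_i\mathcal D(t_i).$$

For a context $C\ne\square$, let $O(C,w)$ be the probability that the process generates $C$ outside the hole and reaches the hole carrying $w$. Then $\mathcal D(C[t])=\sum_wO(C,w)\mathcal D_w(t)$.

Put $O(C)=\sum_wO(C,w)$ and $O(\square)=1$. We have $\sum_CO(C)=\mathbb E|t|\in[1,2m]$. So $\nu(C)=O(C)/\mathbb E|t|$ is a probability distribution, and

$$m^{-4}\,\nu(C)\mathcal D(t)\le\mathcal D(C[t])\le2m^2\,\nu(C)\mathcal D(t).\tag{17}$$

Mixing thus holds with $\Gamma=m^{9d}$.

*Coverage.* By (16), each value has probability at least $m^{-6d}$. If $C[\star]$ is $d$-simple, then (16) and (17) give $\nu(C)\ge m^{-6d}/(2m^2)\ge m^{-9d}$.

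*Simple examples.* Let $d'=181d$, and let $X$ consist of all subformulas of $d'$-simple formulas. By (15), $1-\mathcal D(X)\le m^{-362d}\le\varepsilon_0/4$. By (16), there are at most $m^{6d'}$ formulas that are $d'$-simple, and each has at most $md'$ nodes. So $|X|=m^{O(d)}$. This proves Proposition 1. ∎

*Proof of Corollary 1.* For (a), the dictionary $S_0$ has $s\le m\le3s$. Every formula $t$ is $|t|$-simple, since one can substitute at every non-root node. Apply Proposition 1 with $d=\ell$, and then Theorem 2. Each draw contributes at most three nodes. So (15) and a union bound over the $s^{O(\ell)}\mathrm{poly}(1/\delta)$ training formulas give the bound on their sizes.

For (b), take one smallest formula for each value. For each pair of values take $C[\star]$, where $C$ is a smallest separating context. Add all these formulas and their subformulas to $S_0$. Then $m\le3s+(N+N^2)\ell^2$, and Proposition 1 applies with $d=1$. Theorem 2 completes the proof. ∎

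## Appendix E. Proof of Theorem 3

By the definition of $\ell$, at least one of the following cases occurs.

*Case 1: some value $q$ is attained by no formula with fewer than $\ell$ nodes.* Flip $o(q)$. The resulting function $f'$ differs from $f$ exactly on the formulas of value $q$, as required.

*Case 2: some distinct values $q,q'$ are separated by no context with fewer than $\ell$ nodes.* Let $u,u'$ be smallest formulas of values $q,q'$, named so that $|u'|\le|u|$. The root of $u$ uses a table entry $a(q_1,\dots,q_j)=q$. Change this one entry to $q'$, and let $f'$ be the resulting function.

No proper subformula of $u$, and no subformula of $u'$, has value $q$ in the old algebra. The new algebra therefore assigns $q'$ to both $u$ and $u'$. Thus $f'(C[u])=f'(C[u'])$ for every context $C$. By minimality this fails for $f$, so $f'\ne f$.

Now let $|t|<\ell$. Visit the nodes of $t$ with operands first, rewriting $t$ along the way. Whenever the current node uses the changed entry, as evaluated in the old algebra on the current formula, replace the subformula at that node by $u'$.

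The replaced subformula has value $q$, so it has at least $|u|\ge|u'|$ nodes. Hence the formula never grows. The surrounding context always has fewer than $\ell$ nodes, so it does not separate $q$ from $q'$, and no replacement changes the value of $f$.

By induction, just after a node is visited, the old value of its rewritten subformula equals the new value of its original subformula. At the root this gives $f(t)=f'(t)$.

*Sample complexity.* The laws of $n$ labeled examples under $f$ and under $f'$ are within total variation distance $n\Pr_{\mathcal D}[|t|\ge\ell]$. An algorithm that exactly learns each with probability at least $2/3$ requires this distance to be at least $1/3$. The bound also applies to RL, since the label of a formula determines the reward of every rollout on it.

Under $\mathcal D_{S_0}$, a formula with at least $\ell$ nodes requires at least $\ell/3$ draws. By (15) and $m\ge s$, we have $\Pr[|t|\ge\ell]\le s^{2-2\ell/3}$, which gives the last claim. ∎
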